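# An Inertial Popov Method for Nonmonotone Equilibrium Problems in Real Hilbert Space: A Stability Criterion and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract** Yordsorn and Rehman proved that an inertial Popov method with non-increasing, vanishing, non-summable stepsizes converges strongly for strongly pseudomonotone Lipschitz-type equilibrium problems. Their inertia is non-decreasing and bounded by a constant below $1/6$. We keep the method, the stepsizes, and the convexity and Lipschitz-type conditions. We replace strong pseudomonotonicity by a strictly weaker hypothesis: a one-sided quadratic bound at a solution, together with robust stability of the associated evolution inclusion. The method then converges strongly, uniformly in the starting data and the starting index, for every inertia sequence in $[0,\alpha]$ with $\alpha<1$. For regular bifunctions, which include the differentiable ones and those of Lipschitz mixed variational inequalities, we prove the converse. Uniform convergence holds exactly when the solution attracts the continuous-time flow uniformly. If the flow is exponentially stable, the supremum of the uniform exponential rates of the method, measured in accumulated effective stepsize, equals the exponent of the flow. The results cover the Nash–Cournot model with arbitrary positive price slopes and convex costs, which may have no Minty solution.

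**MSC:** 47J25; 47H20; 65K15; 90C33

**Keywords:** equilibrium problem; nonmonotone bifunction; Popov's method; inertial method; strong convergence; Lipschitz-type condition

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem [1]

$$\text{find }\xi^*\in C\text{ such that } f(\xi^*,v)\ge0,\quad\forall v\in C,\tag{1.1}$$

and write $EP(f,C)$ for its solution set. The bifunction $f$ is called

(1) *monotone* if $f(u,v)+f(v,u)\le0$;

(2) *pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$;

(3) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$;

(4) of *Lipschitz type* if $f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2$ for some $L_1,L_2\ge0$.

Each condition is required for all points of $C$. A *Minty solution* is a point $w\in C$ with $f(v,w)\le0$ for all $v\in C$.

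The methods of Korpelevich [3] and Popov [5] were extended to (1.1) in [4] and [6], with stepsizes that depend on $L_1,L_2$. Hieu [7] removed this dependence for strongly pseudomonotone problems by using vanishing, non-summable stepsizes. In [9] he added Polyak's inertia [8] to a one-step method, with inertial bound $1/3$. Yordsorn and Rehman [2] considered the scheme

$$\begin{cases}\xi_n=u_n+\alpha_n(u_n-u_{n-1}),\\ u_{n+1}=\arg\min_{y\in C}\{\lambda_nf(v_n,y)+\frac12\|\xi_n-y\|^2\},\\ v_{n+1}=\arg\min_{y\in C}\{\lambda_{n+1}f(v_n,y)+\frac12\|u_{n+1}-y\|^2\},\end{cases}\tag{1.2}$$

with $\lambda_n\downarrow0$ and $\sum\lambda_n=\infty$. Their Theorem 3.6 gives strong convergence when (1.1) is solvable, $f$ is strongly pseudomonotone and of Lipschitz type, $f(u,\cdot)$ is convex and subdifferentiable, and $\{\alpha_n\}$ is non-decreasing in $[0,\alpha]$ with $\alpha<1/6$. For other algorithms, the inertial conditions have been relaxed under pseudomonotonicity [10], and pseudomonotonicity has been weakened to the existence of a Minty solution [11]. In all these settings the problem has a Minty solution.

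A second line of work compares an iteration with a continuous-time system. This is the ODE method of stochastic approximation [12, 13]. Hsieh, Mertikopoulos and Cevher [14] applied it to Popov's method for unconstrained nonmonotone problems in finite dimension, with square-summable steps. Proximal versions appear in [15] in finite dimension and in [16] for minimization in Hilbert space. The comparison for maximal monotone operators is surveyed in [17], and evolution equations for bifunctions are studied in [18]. The idea that a finite-time error estimate transfers exponential stability in both directions is also known; see [19].

We use this point of view to determine the problems on which (1.2) converges. Suppose that Assumption 2.1 holds (convexity, the Lipschitz-type condition, and a one-sided quadratic bound at a solution) and that $0\le\alpha_n\le\alpha<1$. Theorem 3.5 shows the following.

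- If $f$ is *stable* (Definition 2.4), then (1.2) converges strongly and uniformly. Strongly pseudomonotone bifunctions are stable, so this contains [2, Theorem 3.6].
- If $f$ is *regular* (Definition 2.6), it generates a flow $S(t)$ on $C$, and (1.2) converges uniformly **if and only if**
$$\lim_{t\to\infty}\ \sup_{u\in C}\frac{\|S(t)u-\xi^*\|}{\max\{1,\|u-\xi^*\|\}}=0.$$
- For each regular problem with an exponentially stable flow, the method and the flow have the same uniform decay exponent, in the time scale (3.1).

Theorem 3.5 assumes no compactness, no bound on the iterates or subgradients, and no square-summability of the steps. The main step is to show that, despite inertia and nonsmoothness, the iterates form an approximate trajectory whose error is small relative to the distance from the solution.

Section 2 develops the continuous-time tools. Section 3 contains the convergence analysis. Section 4 treats the Nash–Cournot model and affine problems.

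## 2. Preliminaries

**Assumption 2.1.** There are $\xi^*\in EP(f,C)$ and $L\ge1$ such that, for all $u,v,w\in C$:

(A1) $f(u,u)=0$, and $f(u,\cdot)$ is convex and lower semicontinuous;

(A2) $f(u,w)\le f(u,v)+f(v,w)+L\|u-v\|^2+L\|v-w\|^2$;

(A3) $f(u,\xi^*)\le L\|u-\xi^*\|^2$.

Condition (A3) is automatic for pseudomonotone $f$, and also for regular $f$ (Lemma 2.7). Throughout Sections 2 and 3, Assumption 2.1 is in force and **we translate $C$ so that $\xi^*=0$**. Put

$$g(u)=L\|u\|^2-f(u,0)\ge0,\qquad \operatorname{prox}_\lambda^v(p)=\arg\min_{y\in C}\{\lambda f(v,y)+\tfrac12\|p-y\|^2\}.$$

The letter $c$ denotes positive constants that depend only on $L$ and the inertial bound $\alpha$. Subscripts show any further dependence.

**Lemma 2.2.** *Let $w=\operatorname{prox}^v_\lambda(p)$ with $0<\lambda\le\Lambda$. Then*

$$\lambda\big(f(v,y)-f(v,w)\big)\ge\langle p-w,y-w\rangle,\quad\forall y\in C,\tag{2.1}$$

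*and $\|w\|\le c_\Lambda(\|p\|+\|v\|)$.*

*Proof.* Inequality (2.1) is the usual characterization of the proximal point [20]. For $s\in(0,1]$, convexity, (A2) and (A3) give

$$s\big(f(v,0)-f(v,w)\big)\le f(v,0)-f(v,sw)\le2L\|v\|^2+4Ls^2\|w\|^2.$$

Take $s=1/(1+8L\Lambda)$ and $y=0$ in (2.1). Then $\|w\|^2\le\|p\|\|w\|+2L\Lambda s^{-1}\|v\|^2+\frac12\|w\|^2$. ∎

The next lemma provides a substitute for an objective function. The construction is the available storage of Willems [21].

**Lemma 2.3.** *For each $\varepsilon\in(0,1]$ there are $K=K(\varepsilon,L)$ and $\Phi:C\to\mathbb R$ such that, for all $u,w\in C$,*

$$0\le\Phi(u)\le g(u)+4L\|u\|^2,\qquad \Phi(w)\le\Phi(u)+f(u,w)+K\|w-u\|^2+\varepsilon\|u\|^2.$$

*Proof.* Fix an integer $N\ge4L/\varepsilon$ and let $K=7LN^2$. Define the cost of a chain $x_0,\dots,x_k$ in $C$ as

$$\sum_{i<k}\big(f(x_i,x_{i+1})+K\|x_{i+1}-x_i\|^2+\varepsilon\|x_i\|^2\big).$$

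Let $-\Phi(u)$ be the infimum of the costs of all chains starting at $u$. The chain with $k=0$ shows $\Phi\ge0$. Placing $u$ in front of a chain starting at $w$ gives the last inequality of the lemma. It remains to bound $\Phi$ from above.

Consider a chain with $1\le k\le N$, and put $\Delta=\sum_{i<k}\|x_{i+1}-x_i\|^2$. Then $\|x_i-x_j\|^2\le N\Delta$. Applying (A2) to the triples $(x_0,x_i,x_{i+1})$ and to $(x_0,x_k,0)$ gives

$$f(x_0,x_k)\le\sum_{i<k}f(x_i,x_{i+1})+L(N^2+1)\Delta,$$
$$-f(x_0,x_k)\le g(x_0)-g(x_k)+2L\|x_k\|^2+LN\Delta.$$

Since $\|x_k\|^2\le2\|x_i\|^2+2N\Delta$ for every $i$, we obtain

$$-\sum_{i<k}f(x_i,x_{i+1})\le g(x_0)-g(x_k)+4L\min_{i<k}\|x_i\|^2+K\Delta.$$

So the cost is at least $g(x_k)-g(x_0)-4L\|x_0\|^2$. If $k=N$, it is at least $g(x_k)-g(x_0)$, because $N\varepsilon\ge4L$.

Split an arbitrary chain from $u$ into a first block of at most $N$ steps, followed by blocks of exactly $N$ steps. Adding the estimates and using $g\ge0$ shows that its cost is at least $-g(u)-4L\|u\|^2$. ∎

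The evolution inclusion associated with (1.1) is $-\dot x\in Ax$, where

$$Au=\{a\in\mathbb H:\langle a,y-u\rangle\le f(u,y)\ \ \forall y\in C\}\quad(u\in C),$$

and $Au=\emptyset$ for $u\notin C$. The zeros of $A$ are the solutions of (1.1). In the spirit of [22], we measure approximate solutions by their defect in the defining inequality.

**Definition 2.4.** A Lipschitz curve $z:I\to\mathbb H$ on a compact interval is a *$\delta$-trajectory* if there is an integrable $\rho\ge0$ with $\int_I\rho\le\delta^2$ such that, for almost every $t$, some $v\in C$ satisfies

$$\|z-v\|^2+\|\dot z\|\|z-v\|\le\rho,\qquad\langle\dot z,v-y\rangle\le f(v,y)+\rho\quad\forall y\in C.\tag{2.2}$$

For $\kappa\in\{0,1\}$ let

$$G_\kappa(T)=\inf_{\delta>0}\ \sup\Big\{\frac{\|z(T)\|}{R}:\ R>\kappa,\ \ z\text{ is a }\delta R\text{-trajectory on }[0,T],\ \ \|z(0)\|\le R\Big\}.$$

We call $f$ *stable* if $G_1(T)\to0$ as $T\to\infty$. Its *exponent* is $\omega(f)=-\limsup_{T\to\infty}T^{-1}\log G_0(T)$.

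These notions do not involve the parameters of the algorithm. Since $G_1\le G_0$, a positive exponent implies stability. Note that (2.2) implies

$$\langle\dot z,z-y\rangle\le f(v,y)+2\rho,\quad\forall y\in C.\tag{2.3}$$

**Lemma 2.5.** *Let $V:\mathbb H\to\mathbb R$ have a Lipschitz gradient, with $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ and $c_1>0$. Suppose that for some $\gamma>0$ and all $v\in C$,*

$$v-\nabla V(v)\in C,\qquad f\big(v,v-\nabla V(v)\big)\le-2\gamma V(v).$$

*Then $\omega(f)\ge\gamma$. In particular, this holds if $f$ is strongly pseudomonotone with modulus $\gamma$.*

*Proof.* Take $y=v-\nabla V(v)$ in (2.2). Then $\frac d{dt}V(z)\le-2\gamma V(v)+c_V\rho$. Since $\nabla V(0)=0$, we also have $V(v)\ge V(z)-c_V(\|z\|\sqrt\rho+\rho)$. For $0<\gamma'<\gamma$, Young's inequality gives

$$\tfrac d{dt}V(z)\le-2\gamma'V(z)+c_{V,\gamma,\gamma'}\,\rho.$$

Hence $G_0(T)\le\sqrt{c_2/c_1}\,e^{-\gamma'T}$. For the last assertion take $V=\frac12\|\cdot\|^2$. ∎

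We now identify a class in which stability can be read from exact trajectories. Write $\sigma(u,v)=f(u,v)+f(v,u)$.

**Definition 2.6.** The bifunction $f$ is *regular* if $\limsup_{t\downarrow0}t^{-1}\sigma(u,u+t(v-u))\le0$ for all $u,v\in C$.

Monotone bifunctions are regular. So are restrictions of functions that are Fréchet differentiable at the points of the diagonal. So is $\langle Fu,v-u\rangle+\varphi(v)-\varphi(u)$, for any continuous $F$ and any $\varphi$.

**Lemma 2.7.** *If a regular $f$ vanishes on the diagonal and satisfies (A2), then $\sigma(u,w)\le2L\|u-w\|^2$ on $C\times C$.*

*Proof.* By (A2),

$$\sigma(u,w)\le\sigma(u,v)+\sigma(v,w)+2L\|u-v\|^2+2L\|v-w\|^2.\tag{2.4}$$

Suppose $\sigma(u,w)>2L\|u-w\|^2+\eta\|u-w\|$ for some $\eta>0$. By (2.4) at the midpoint, one half of $[u,w]$ satisfies the same inequality. Repeated bisection gives nested segments $[u_k,w_k]$ with this property, shrinking to a point $x$. Now (2.4) with $v=x$ gives $\eta\|u_k-w_k\|<\sigma(u_k,x)+\sigma(x,w_k)$. This contradicts regularity at $x$. ∎

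For regular $f$ we enlarge $L$ so that

$$\sigma(u,v)\le L\|u-v\|^2.\tag{2.5}$$

Since $f(0,u)\ge0$, this implies (A3).

**Lemma 2.8** ([23, Chapter III]). *Let $A+\ell I$ be maximal monotone, with $\ell\ge0$. There is a semigroup $S(t)$ on $\overline{D(A)}$ with $\|S(t)u-S(t)v\|\le e^{\ell t}\|u-v\|$ and the following property. If $a\in Au$, then $x(t)=S(t)u$ is the unique locally Lipschitz solution of $-\dot x\in Ax$, $x(0)=u$, and $\|\dot x(t)\|\le e^{\ell t}\|a\|$ almost everywhere.*

**Lemma 2.9.** *Let $f$ be regular and $0<\mu\le1/(12L)$. For every $p\in\mathbb H$ there is $x$ with $(p-x)/\mu\in Ax$. If $p\in C$, then*

$$\|p-x\|^2\le2\mu\big(g(p)+3L\|p\|^2\big).\tag{2.6}$$

*Consequently $A+LI$ is maximal monotone and $\overline{D(A)}=C$.*

*Proof.* Take $x_0\in C$ and $x_{k+1}=\operatorname{prox}_\mu^{x_k}(p)$. For $k\ge1$, (2.1) gives

$$-\mu f(x_k,x_{k+1})\ge\langle p-x_{k+1},x_k-x_{k+1}\rangle,$$
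$$\mu\big(f(x_{k-1},x_{k+1})-f(x_{k-1},x_k)\big)\ge\langle p-x_k,x_{k+1}-x_k\rangle.$$

Adding these and using (A2) yields $(1-\mu L)\|x_{k+1}-x_k\|^2\le\mu L\|x_k-x_{k-1}\|^2$. Thus $x_k\to x\in C$. The second inequality and (A2) also give $\liminf f(x_k,x_{k+1})\ge0$.

By (A2) and (2.5),

$$f(x_k,y)\le-f(x,x_k)+f(x,y)+L\|x-y\|^2+o(1),$$

and $\liminf f(x,x_k)\ge0$ by lower semicontinuity. Passing to the limit in (2.1), we get

$$\langle p-x,y-x\rangle\le\mu f(x,y)+\mu L\|x-y\|^2.$$

Replace $y$ by $x+s(y-x)$, use convexity, divide by $s$ and let $s\downarrow0$. This proves $(p-x)/\mu\in Ax$.

If $p\in C$, then (2.5), (A2) and (A3) give

$$\mu^{-1}\|p-x\|^2\le f(x,p)\le-f(p,x)+L\|p-x\|^2\le g(p)+3L\|p\|^2+6L\|p-x\|^2.$$

This proves (2.6), and hence the density of $D(A)$. Finally, $A+LI$ is monotone by (2.5). It is maximal by Minty's theorem, since $I+\mu A$ is onto. ∎

Thus a regular $f$ generates a flow $S(t)$ on $C$, with $S(t)0=0$. Put

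$$\Gamma_\kappa(t)=\sup\{\|S(t)u\|/R:\ u\in C,\ R>\kappa,\ \|u\|\le R\}.$$

If $C$ is compact, the usual covering argument shows that $\Gamma_1(t)\to0$ is ordinary global asymptotic stability.

**Lemma 2.10.** *Let $f$ be regular.*

(i) *If $z$ is a $\delta$-trajectory on $[0,T]$ and $a\in Ax_0$, then*
$$\|z(t)-S(t)x_0\|^2\le c_T\big(\|z(0)-x_0\|^2+\delta^2+\delta\|a\|\big),\qquad 0\le t\le T.$$

(ii) *For $T\ge1$, $\Gamma_\kappa(T)\le G_\kappa(T)\le c\,\Gamma_\kappa(T-1)$. Hence $f$ is stable if and only if $\Gamma_1(t)\to0$, and $\omega(f)=-\limsup t^{-1}\log\Gamma_0(t)$.*

*Proof.* (i) Let $x(t)=S(t)x_0$. By (2.3) and $\langle\dot x,x-v\rangle\le f(x,v)$,

$$\tfrac12\tfrac d{dt}\|z-x\|^2\le\sigma(v,x)+2\rho+\|\dot x\|\sqrt\rho.\tag{2.7}$$

Here $\sigma(v,x)\le2L\|z-x\|^2+2L\rho$ and $\|\dot x\|\le e^{LT}\|a\|$. Apply Gronwall's inequality and $\int_0^T\sqrt\rho\le\sqrt T\delta$.

(ii) Exact trajectories from the dense set $D(A)$ are $0$-trajectories. This gives the first inequality.

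For the second, let $z$ be a $\delta R$-trajectory with $\|z(0)\|\le R$, $R>\kappa$ and $0<\delta\le1/(12L)$. Taking $y=0$ in (2.3) gives

$$0\le g(v)\le\phi:=2L\|z\|^2+(2L+2)\rho-\langle\dot z,z\rangle.$$

By Gronwall's inequality, $\|z\|\le cR$ on $[0,1]$. Therefore $\int_0^1(\phi+\delta^{-2}\rho)\le cR^2$. So there are $s\in(0,1)$ and $v\in C$ with

$$g(v)\le cR^2,\qquad\|z(s)-v\|\le c\delta R.$$

Lemma 2.9 with $p=v$ and $\mu=\delta$ provides $x_0$ and $a\in Ax_0$ with $\|x_0-v\|\le c\sqrt\delta R$ and $\|a\|\le cR/\sqrt\delta$. Part (i) on $[s,T]$ now gives

$$\|z(T)\|\le\|S(T-1)S(1-s)x_0\|+c_T\delta^{1/4}R\le\big(c\,\Gamma_\kappa(T-1)+c_T\delta^{1/4}\big)R.$$

Let $\delta\downarrow0$. ∎

## 3. Main Results

We analyze the iteration of [2] with a wider range of inertia. Its stopping test is omitted, since that test stops only at a solution.

---

**Algorithm 1**

**Initialization:** Choose *admissible* parameters: $0\le\alpha_n\le\alpha<1$, and a non-increasing sequence $\{\lambda_n\}\subset(0,\infty)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Choose $u_{-1},u_0,v_0\in C$.

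**Step 1.** Put $\xi_n=u_n+\alpha_n(u_n-u_{n-1})$ and $u_{n+1}=\operatorname{prox}^{v_n}_{\lambda_n}(\xi_n)$.

**Step 2.** Put $v_{n+1}=\operatorname{prox}^{v_n}_{\lambda_{n+1}}(u_{n+1})$. Increase $n$ by one and go to Step 1.

---

A *run from index $m$* starts with arbitrary $u_{m-1},u_m,v_m\in C$ and performs the steps for $n\ge m$. Every tail of a run is again a run. The error is measured by $M_n=\max\{\|u_{n-1}\|,\|u_n\|,\|v_n\|\}$, and the effective time is

$$\tau_n=\sum_{k<n}\pi_k\lambda_k,\qquad \pi_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots\in\Big[1,\frac1{1-\alpha}\Big].\tag{3.1}$$

For constant inertia, $\tau_n=(1-\alpha)^{-1}\sum_{k<n}\lambda_k$.

We say that Algorithm 1 *converges uniformly* if for each $\eta>0$ there is $T$ such that, for every $m$ and every run from index $m$,

$$M_n\le\eta\max\{1,M_m\}\quad\text{whenever }\tau_n-\tau_m\ge T.$$

Put

$$d_n=u_n-u_{n-1},\qquad e_n=u_n-v_n,\qquad r_n=\xi_n-u_{n+1}=\alpha_nd_n-d_{n+1},$$
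$$E_n=\|d_n\|^2+\|e_n\|^2,\qquad D_n=E_{n-1}+E_n+E_{n+1}\quad(n>m).$$

As in the analysis of heavy-ball methods [24, 25], we use the auxiliary points $z_n=u_n+\alpha_n\pi_nd_n$. The identity $\pi_n=1+\alpha_{n+1}\pi_{n+1}$ gives $z_{n+1}=z_n-\pi_nr_n$. Let $z$ be the piecewise affine curve with $z(\tau_n)=z_n$. Then $\dot z=-r_n/\lambda_n$ on $(\tau_n,\tau_{n+1})$, and

$$\|z_n-v_n\|+\|z_n-u_n\|\le c\sqrt{E_n},\qquad M_n\le\|z_n\|+c\sqrt{E_n}.$$

By (2.1), for all $y\in C$,

$$\lambda_n\big(f(v_n,y)-f(v_n,u_{n+1})\big)\ge\langle r_n,y-u_{n+1}\rangle,\tag{3.2}$$
$$\lambda_{n+1}\big(f(v_n,y)-f(v_n,v_{n+1})\big)\ge\langle e_{n+1},y-v_{n+1}\rangle.\tag{3.3}$$

**Lemma 3.1.** *Let $\lambda_m\le1$ and $n>m$. On $(\tau_n,\tau_{n+1})$ the curve $z$ satisfies (2.2) with $v=v_n$ and $\rho=cD_n/\lambda_n$. In particular, $\int_{\tau_n}^{\tau_{n+1}}\rho\le cD_n$. Moreover,*

$$\lambda_ng(v_n)\le c\big(D_n+\sqrt{D_n}\|v_n\|+\lambda_n\|v_n\|^2\big),\tag{3.4}$$
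$$\|z_{n+1}\|^2\le(1+c\lambda_n)\|z_n\|^2+cD_n.\tag{3.5}$$

*Proof.* The vectors $r_n$, $e_n$, $u_{n+1}-v_n$, $v_n-v_{n-1}$ and $z(t)-v_n$ all have norm at most $c\sqrt{D_n}$. This gives the first inequality in (2.2).

By (A2), and by (3.3) at index $n-1$,

$$\lambda_nf(v_n,u_{n+1})\ge\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big)-cD_n\ge\langle e_n,u_{n+1}-v_n\rangle-cD_n\ge-cD_n.$$

Hence (3.2) yields

$$\langle r_n,y-v_n\rangle\le\lambda_nf(v_n,y)+cD_n,\quad\forall y\in C.$$

This is the second inequality in (2.2). With $y=0$ it gives (3.4). By (A3), it also gives $-\langle r_n,z_n\rangle\le c\lambda_n\|z_n\|^2+cD_n$. Expanding $\|z_n-\pi_nr_n\|^2$ proves (3.5). ∎

**Lemma 3.2.** *Let $\varepsilon\in(0,1]$. If $\lambda_m$ is small enough in terms of $\varepsilon,L,\alpha$, then for $m\le p\le n$,*

$$\sum_{k=p}^{n+1}E_k\le c\Big(E_p+\lambda_pg(v_p)+\lambda_p\|v_p\|^2+\varepsilon\sum_{k=p}^n\lambda_k\|z_k\|^2\Big),\tag{3.6}$$

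*where $c$ does not depend on $\varepsilon$.*

*Proof.* Take $y=v_k$ in (3.2), and use $r_k+d_{k+1}=\alpha_kd_k$:

$$\begin{aligned}\lambda_kf(v_k,u_{k+1})&\le\langle r_k,d_{k+1}+e_k\rangle\\&=\tfrac12\big(\alpha_k^2\|d_k\|^2-\|d_{k+1}\|^2-\|r_k\|^2\big)+\langle r_k,e_k\rangle\\&\le\tfrac12\big(\alpha^2\|d_k\|^2-\|d_{k+1}\|^2+\|e_k\|^2\big).\end{aligned}$$

Take $y=u_{k+1}$ in (3.3). Since $\lambda_{k+1}\le\lambda_k$,

$$\lambda_kf(v_k,v_{k+1})\le\lambda_kf(v_k,u_{k+1})-\|e_{k+1}\|^2.$$

Let $\Phi$ and $K$ be as in Lemma 2.3. Put $b=(1-\alpha^2)/8$ and

$$W_k=\lambda_k\Phi(v_k)+\tfrac{1+\alpha^2}4\|d_k\|^2+\tfrac34\|e_k\|^2\ge0.$$

We have $\lambda_{k+1}\Phi(v_{k+1})\le\lambda_k\Phi(v_{k+1})$. Lemma 2.3 and the two estimates above therefore give

$$W_{k+1}-W_k\le-2b(E_k+E_{k+1})+\lambda_kK\|v_{k+1}-v_k\|^2+\varepsilon\lambda_k\|v_k\|^2.$$

Now $\|v_{k+1}-v_k\|^2\le3(E_k+E_{k+1})$ and $\|v_k\|^2\le2\|z_k\|^2+cE_k$. So if $\lambda_m(3K+c)\le b$, then

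$$W_{k+1}+b(E_k+E_{k+1})\le W_k+2\varepsilon\lambda_k\|z_k\|^2.$$

Sum over $p\le k\le n$ and use $\Phi(v_p)\le g(v_p)+4L\|v_p\|^2$. ∎

**Lemma 3.3.** *Let $T\ge1$ and $\delta>0$. There is $\bar\lambda=\bar\lambda(T,\delta,L,\alpha)\in(0,(1-\alpha)/8]$ such that every run from an index $m$ with $\lambda_m\le\bar\lambda$ and $M_m\le R$ has the following properties.*

(i) *$M_n\le ce^{c(\tau_n-\tau_m)}R$ for $n\ge m$, and $\|z(t)\|\le ce^{c(t-\tau_m)}R$ for $t\ge\tau_m$.*

(ii) *The sum of $D_n$ over $\frac12\le\tau_n-\tau_m\le T$ is at most $\delta^2R^2$. Hence $z$ is a $c\delta R$-trajectory on $[\tau_m+1,\tau_m+T]$.*

(iii) *If $u_{m-1}=u_m=v_m=x$, the sum of $D_n$ over $0<\tau_n-\tau_m\le T$ is at most $\delta^2R^2+c\lambda_mg(x)$.*

*Proof.* We will choose $\varepsilon\in(0,1]$ first, and then $\bar\lambda$ small enough for Lemma 3.2. Note that $\tau_{n+1}-\tau_n\le1/8$ for $n\ge m$.

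(i) Lemma 2.2 gives $M_{n+1}\le cM_n$. Hence $D_{m+1}\le cR^2$, and $\lambda_{m+1}g(v_{m+1})\le cR^2$ by (3.4). Use (3.6) with $p=m+1$ and sum (3.5). This gives

$$\|z_{n+1}\|^2+\sum_{k=m+1}^nD_k\le cR^2+c\sum_{k=m+1}^n\lambda_k\|z_k\|^2.$$

By the discrete Gronwall inequality, the right side is at most $ce^{c(\tau_n-\tau_m)}R^2$. This proves (i).

(ii) At least $(1-\alpha)/(4\lambda_m)$ indices $p>m$ satisfy $\tau_p\le\tau_m+\frac12$. By the last estimate, the corresponding $D_p$ sum to at most $cR^2$. So one of these indices has $D_p\le c\lambda_mR^2$, and then $\lambda_pg(v_p)\le c\sqrt{\lambda_m}R^2$ by (3.4). Since $E_{p-1}\le D_p$, (3.6) and (i) give

$$\sum_{k=p}^nD_k\le\big(c\sqrt{\lambda_m}+c_T\varepsilon\big)R^2\qquad(\tau_n\le\tau_m+T).$$

Choose $\varepsilon$ and then $\bar\lambda$ so that the right side is at most $\delta^2R^2$. The assertion about $z$ follows from Lemma 3.1.

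(iii) Here $E_m=0$. By (3.6) with $p=m$, the sum is at most $c\lambda_mg(x)+(c\lambda_m+c_T\varepsilon)R^2$. Choose $\varepsilon$ and $\bar\lambda$ as before. ∎

**Lemma 3.4.** *There is $c_0=c_0(L,\alpha)$ with the following property. If $T\ge1$ and $G_\kappa(T)<\eta$, then there is $m_0$ such that every run from an index $m\ge m_0$ satisfies*

$$M_n\le c_0\eta\max\{\kappa,M_m\}\quad\text{whenever }T+1\le\tau_n-\tau_m\le T+2.$$

*Proof.* Let $R>\max\{\kappa,M_m\}$, and apply Lemma 3.3 with horizon $T+2$. For $m\ge m_0(\delta)$, the curve $z$ is a $c\delta R$-trajectory on $[\tau_n-T,\tau_n]$, and $D_n\le\delta^2R^2$. Since $\tau_n-T\le\tau_m+2$, we also have $\|z(\tau_n-T)\|\le c'R$, with $c'=c'(L,\alpha)\ge1$.

If $\delta$ is small enough, the definition of $G_\kappa(T)$ gives $\|z_n\|\le\eta c'R$. Therefore $M_n\le(c'\eta+c\delta)R\le2c'\eta R$, after decreasing $\delta$ if necessary. The choice of $\delta$ does not depend on $R$ or on the run. Let $R\downarrow\max\{\kappa,M_m\}$. ∎

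**Theorem 3.5.** *Let Assumption 2.1 hold, and let the parameters of Algorithm 1 be admissible.*

(a) *If $f$ is stable, then Algorithm 1 converges uniformly. In particular, $\{u_n\}$, $\{v_n\}$ and $\{\xi_n\}$ converge strongly to $\xi^*$ from all starting points.*

(b) *If $0<\gamma<\omega(f)$, there is $B$ such that, for every $m$ and every run from index $m$,*
$$M_n\le Be^{-\gamma(\tau_n-\tau_m)}M_m,\qquad n\ge m.\tag{3.7}$$

(c) *If $f$ is regular, the following are equivalent:*

1. *$f$ is stable;*
2. *$\displaystyle\sup_{u\in C}\frac{\|S(t)u-\xi^*\|}{\max\{1,\|u-\xi^*\|\}}\to0$ as $t\to\infty$;*
3. *Algorithm 1 converges uniformly for every admissible choice of parameters;*
4. *Algorithm 1 converges uniformly for at least one admissible choice.*

(d) *If $f$ is regular and (3.7) holds for all runs with some $B$ and $\gamma>0$, then $\|S(t)u-\xi^*\|\le Be^{-\gamma t}\|u-\xi^*\|$ for all $u\in C$ and $t\ge0$. Thus such an estimate exists if and only if $\omega(f)>0$, and then $\omega(f)$ is the supremum of the possible $\gamma$.*

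*Proof.* Whenever we use Lemma 3.4, we take $m_0$ so large that Lemma 3.3(i) applies and $\tau_{k+1}-\tau_k\le1$ for $k\ge m_0$. By Lemma 2.2 with $\Lambda=\lambda_0$, the finitely many steps before $m_0$ multiply $M_n$ by at most a fixed factor.

(a) Choose $T\ge1$ with $G_1(T)<1/c_0$. Divide a run from $m\ge m_0$ into consecutive blocks whose effective lengths lie in $[T+1,T+2]$. By Lemma 3.4, $\max\{1,M_n\}$ does not increase from one block endpoint to the next. Lemma 3.3(i) controls the indices inside each block. Hence there is $B_1$ such that all runs satisfy

$$M_n\le B_1\max\{1,M_m\},\qquad n\ge m\ge0.$$

We may assume $B_1\ge1$.

Now let $\eta>0$. Choose a new $T$ with $G_1(T)<\eta$, and the corresponding $m_0$. Suppose $\tau_n-\tau_m\ge\tau_{m_0}+T+2$. Let $p$ be the largest index with $\tau_p\le\tau_n-T-1$. Then $p\ge\max\{m,m_0\}$ and $\tau_n-\tau_p\le T+2$. Lemma 3.4, applied to the tail from $p$, gives

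$$M_n\le c_0\eta\max\{1,M_p\}\le c_0B_1\eta\max\{1,M_m\}.$$

This proves uniform convergence. Finally, $\tau_n\to\infty$ and $\|\xi_n\|\le3M_n$.

(b) Fix $\gamma<\gamma'<\omega(f)$. For large $T$ we have $G_0(T)<e^{-\gamma'T}$ and $c_0e^{-\gamma'T}\le e^{-\gamma(T+2)}$. By Lemma 3.4 with $\kappa=0$, each block as above multiplies $M_n$ by at most $e^{-\gamma(T+2)}$. Each block has length at most $T+2$. Together with Lemma 3.3(i) on the last incomplete block, this gives (3.7).

(c) and (d) Lemma 2.10 gives $1\Leftrightarrow2$, part (a) gives $1\Rightarrow3$, and $3\Rightarrow4$ is clear.

Fix admissible parameters, $x\in D(A)$ and $t>0$. For each $m$, take the run from index $m$ with $u_{m-1}=u_m=v_m=x$. Let $n(m)$ be the first index with $\tau_{n(m)}\ge\tau_m+t$. By Lemma 3.3(iii),

$$\sum_{m<k\le n(m)}D_k\to0\qquad(m\to\infty).$$

Therefore $z_{m+1}\to x$ and $u_{n(m)}-z_{n(m)}\to0$. By Lemma 3.1, $z$ is a $\delta_m$-trajectory on $[\tau_{m+1},\tau_{n(m)}]$ with $\delta_m\to0$. The length of this interval tends to $t$. Lemma 2.10(i) now gives

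$$u_{n(m)}\to S(t)x.$$

If statement 4 holds, this limit shows that $\|S(t)x\|\le\eta\max\{1,\|x\|\}$ for all $t\ge T(\eta)$. If (3.7) holds, it shows that $\|S(t)x\|\le Be^{-\gamma t}\|x\|$. Both bounds extend to $x\in C$ by density. The first is statement 2. The second gives $\gamma\le\omega(f)$ by Lemma 2.10(ii), which with (b) proves (d). ∎

**Remark 3.6.** The hypotheses of [2, Theorem 3.6] imply Assumption 2.1, and Lemma 2.5 gives $\omega(f)\ge\gamma$ for the modulus $\gamma$ of strong pseudomonotonicity. That theorem is therefore a special case of part (a), and no regularity is needed for this.

The converse statements (c) and (d) do require regularity, and they concern uniform convergence. For monotone problems on compact sets we can also characterize convergence without uniformity.

**Corollary 3.7.** *Let Assumption 2.1 hold, with $f$ monotone and $C$ compact. Fix $\{\alpha_n\}\subset[0,\alpha]$ with $\alpha<1$. Then $u_n\to\xi^*$ for all starting points and all admissible stepsizes if and only if $S(t)u\to\xi^*$ for every $u\in C$.*

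*Proof.* Here $A$ is maximal monotone, so Lemma 2.8 applies with $\ell=0$. If all trajectories converge, the continuous functions $u\mapsto\|S(t)u\|$ decrease to $0$. By Dini's theorem they do so uniformly, and Theorem 3.5 applies.

Conversely, let $a\in Ax$ and $\eta>0$, and start with $u_{-1}=u_0=v_0=x$. Define the steps recursively by $\lambda_n=\mu_j$ when $\tau_n\in[j,j+1)$, where $\mu_j\downarrow0$. These steps are admissible. Apply Lemma 3.3(iii) at index $0$, and Lemma 3.3(ii) at the first index with $\tau_m\ge j$. Since $C$ is bounded, the $\mu_j$ can be chosen so small that

$$\|z_1-x\|\le\eta,\qquad\int_{\tau_1}^2\rho\le\eta^2,\qquad\int_{j+2}^{j+3}\rho\le4^{-j}\eta^2\quad(j\ge0).$$

Integrate (2.7), using $\sigma\le0$ and the speed bound $\|a\|$. This gives

$$\|z(t)-S(t-\tau_1)x\|^2\le c(\eta^2+\eta\|a\|),\qquad t\ge\tau_1.$$

By hypothesis $z(t)\to0$. Since $\eta$ is arbitrary, $S(t)x\to0$. Density and nonexpansiveness extend this to all $x\in C$. ∎

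## 4. Examples

We apply the results analytically to the two models behind the experiments of [2]. No numerical experiments are reported.

**Example 4.1 (Nash–Cournot model).** There are $N\ge2$ firms. Firm $i$ chooses $u_i$ in a compact interval $C_i$ and has a convex continuous cost $k_i$. It sells at the price $b_i-\beta_is(u)$, where $s(u)=\sum_ju_j$ and $\beta_i>0$. Its loss is

$$\theta_i(u)=k_i(u_i)-\big(b_i-\beta_is(u)\big)u_i.$$

On $C=\prod C_i$ put $f(u,v)=\sum_i\big(\theta_i(u_{-i},v_i)-\theta_i(u)\big)$. A solution $\xi^*$ exists by the standard existence theorem for convex games [26]. We have

$$f(u,w)-f(u,v)-f(v,w)=\sum_i\beta_i(w_i-v_i)\sum_{j\ne i}(u_j-v_j).$$

This gives (A2) and, with $w=u$, regularity. So Assumption 2.1 holds.

We claim that $\omega(f)\ge\beta:=\min_i\beta_i$. Following the weighting idea of Rosen [26], fix $\varepsilon\in(0,1)$ and put

$$x=v-\xi^*,\qquad w_i=\varepsilon\beta/\beta_i,\qquad V(v)=\tfrac12\sum_iw_ix_i^2.$$

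The point $y=v-\nabla V(v)$ has coordinates $(1-w_i)v_i+w_i\xi_i^*$, so it lies in $C$. Each $\theta_i$ is $2\beta_i$-strongly convex in its own variable. The equilibrium property of $\xi^*$ therefore gives

$$\theta_i(v_{-i},\xi_i^*)-\theta_i(v)\le-\beta_ix_i^2-\beta_ix_i\sum_{j\ne i}x_j=-\beta_ix_is(x).$$

Using strong convexity once more,

$$f(v,y)\le-\sum_iw_i\beta_i\big(x_is(x)+(1-w_i)x_i^2\big)\le-\varepsilon\beta(1-\varepsilon)\|x\|^2\le-2\beta(1-\varepsilon)V(v).$$

Lemma 2.5 proves the claim as $\varepsilon\downarrow0$. Thus Algorithm 1 satisfies (3.7) for every $0<\gamma<\min_i\beta_i$ and all admissible parameters. The weights are used only in the proof. The solution is unique, because every solution gives a constant run.

Now suppose that the costs are linear and $\xi^*$ is interior. Then

$$f(v,\xi^*)=-\Big(\sum_ix_i\Big)\Big(\sum_i\beta_ix_i\Big).$$

This vanishes for some small $x\ne0$, so $f$ is not strongly pseudomonotone and [2, Theorem 3.6] does not apply. If the slopes are not all equal, it is positive for some small $x$. A Minty solution of this continuous problem would have to be $\xi^*$, so in that case none exists. A concrete instance is $C=[0,2]^2$, $k_i=0$, $(\beta_1,\beta_2)=(1,2)$ and $(b_1,b_2)=(3,6)$. Here $\xi^*=(1,1)$ and $f((1.3,0.8),\xi^*)=0.01$.

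**Example 4.2 (affine problems).** Let $C=\mathbb H$ and

$$f(u,v)=\langle Pu+Qv+q,v-u\rangle,$$

where $P,Q$ are bounded linear operators, $Q$ is self-adjoint and positive semidefinite, and $(P+Q)\xi^*+q=0$. Then

$$f(u,w)-f(u,v)-f(v,w)=\langle(P-Q)(u-v),w-v\rangle,$$

so $f$ is regular and satisfies Assumption 2.1. Also $Au=(P+Q)(u-\xi^*)$, which gives $\Gamma_0(t)=\Gamma_1(t)=\|e^{-t(P+Q)}\|$. By the spectral radius formula and the spectral mapping theorem,

$$\omega(f)=\min\{\operatorname{Re}\zeta:\zeta\in\operatorname{spec}(P+Q)\},\qquad\Gamma_1(t)\ge e^{-\omega(f)t}.$$

Hence Algorithm 1 converges uniformly if and only if the spectrum of $P+Q$ lies in the open right half-plane. In that case its uniform decay exponent is exactly $\omega(f)$.

By contrast, strong pseudomonotonicity forces $\langle Px,x\rangle\ge\gamma\|x\|^2$. For $Q=0$ and $P=\begin{pmatrix}1&k\\0&1\end{pmatrix}$ with $k\ge0$, the modulus is at most $1-k/2$, and there is no Minty solution when $k>2$. The exponent given by Theorem 3.5 equals $1$ for every $k$.
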